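\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algorithmic,enumitem}
\setenumerate[1]{label=(\roman*)}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Strong Online Learners Need Fresh Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is \emph{strong} if its regret bound holds against an adversary who sees its coins up to and including the current round. Such coins hide nothing, and Pokutta and Xu suggest, as a rule of thumb, that a learner which needs randomness is not strong. We ask whether this is true: can an efficient strong learner always be made deterministic? It can for convex problems, given advice, and it can in general if $\mathsf P=\mathsf{NP}$.

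We show that the rule fails unless the polynomial hierarchy collapses, already for bilinear losses over integer programs. The failure would persist if $\mathsf P=\mathsf{BPP}$, because neither advice nor any constant number of long random seeds can replace coins tossed during play. Under a standard cryptographic assumption in addition, the gap is between regret independent of the horizon and the maximal regret $T$ at every polynomial horizon. For losses given by an evaluation oracle we prove an unconditional trade-off, tight up to a constant factor in the exponent: for actions of length polynomial in $n$, restricting randomness to $r$ rounds turns regret $O(k)$ into $n^{\Theta(k/r)}$.
\end{abstract}

\section{Introduction}

This paper asks what randomness is good for in online learning when the adversary is allowed to see it. In each round a learner picks $x_t\in\X$ and an adversary picks $y_t\in\Y$. The learner wants to keep its \emph{regret}
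\[
\sum_{t=1}^T f(x_t,y_t)-\min_{x\in\X}\sum_{t=1}^T f(x,y_t)
\]
small. Usually it randomizes in order to hide $x_t$. This fails when $y_t$ is a best response to $x_t$, as in oracle-based robust optimization \cite{BHKM}. Pokutta and Xu \cite{PX} call an adversary \emph{anticipatory} if it sees the learner's past and current coins, but not its future coins. They call a learner \emph{strong} if it withstands such adversaries, and \emph{weak} if it is only guaranteed to work while the current coins are hidden. Their biased play, in which a learner faces an optimization oracle, requires a strong learner.

To recognize strong learners they offer an informal rule: deterministic no-regret algorithms are strong, and algorithms that cannot do without randomness are merely weak. The first half is immediate. The second half amounts to a derandomization principle, and it is the subject of this paper.
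\begin{quote}
\emph{If a problem has an efficient strong learner, does it have an efficient deterministic learner with comparable regret?}
\end{quote}

Without the word ``efficient'' the answer is yes, by the argument of Ben-David, Borodin, Karp, Tardos and Wigderson \cite{BBKTW} for competitive analysis. Deng and Mahajan \cite{DM} showed that in games of unbounded length this derandomization can destroy computability. Our games are finite, and the issue is running time. Visible coins have been studied for streaming algorithms \cite{Ajtai}, as has the difference between a seed and coins tossed on the fly \cite{CS}; there the resource is memory. The need for randomness in adaptive data analysis is examined in \cite{Cohen}. Recent oracle lower bounds in online learning \cite{Aggarwal,Weibel} concern convex problems, where derandomization has at most polynomial cost.

Closest in technique is the work of Ilango, Li and Williams \cite{ILW} on range avoidance; see also \cite{RWZ}. Assuming obfuscation, they turn a deterministic algorithm into short certificates of unsatisfiability, and we aim for the same contradiction. Range avoidance, however, is solved by one random string. We need problems on which a random string is useless when drawn at the start, however long it is, and useful when drawn piece by piece. To our knowledge such online learning problems were not known.

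\paragraph{Contribution.}
We measure a learner by its number of \emph{draws}, the rounds in which it reads new random bits. Our results are as follows.

\emph{The price of few draws.} For losses given by an evaluation oracle, we construct problems with actions of $n^{O(1)}$ bits on which a strong learner has regret $O(k)$, while every learner with $r$ draws can be forced to regret $n^{\Omega(k/r)}$, for $4r\le k\le n$ (Theorem~\ref{thm:lower}). A general conversion achieves $n^{O(k/r)}$ (Theorem~\ref{thm:upper}). Both results are unconditional.

\emph{Bounded regret versus no learning.} Assume $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$ and subexponentially secure signatures. Then there are explicit losses on which a polynomial-time strong learner has regret independent of $T$, while every polynomial-time learner with $O(1)$ draws can be forced to regret $T$ at every polynomial horizon (Theorem~\ref{thm:sig}).

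\emph{Bilinear losses, without cryptography.} Assume only $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$. Then there are bilinear losses of rank $d$ over 0/1 programs with regret $d^{\varepsilon}$ for the first kind of learner and $d^{1-\varepsilon}$ for the second (Theorem~\ref{thm:bilinear}). Some complexity assumption is necessary, since the rule holds if $\mathsf P=\mathsf{NP}$ (Proposition~\ref{prop:rule}).

All proofs are in Appendix~\ref{app}.

\section{Preliminaries and motivation}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. A \emph{problem} is a function $f\colon\X\times\Y\to[0,1]$, where both sets are finite unless we say otherwise. The coins $\xi_1,\xi_2,\dots$ are independent uniform bit strings. The learner computes $x_t$ from $y_1,\dots,y_{t-1}$ and $\xi_1,\dots,\xi_t$. An \emph{anticipatory adversary} knows $f$ and the learner, is computationally unbounded, and computes $y_t$ from $\xi_1,\dots,\xi_t$ and independent coins of its own. Following \cite{PX}, a learner is \emph{strong} with regret $R(T,\delta)$ if against every anticipatory adversary its regret is at most $R(T,\delta)$ with probability at least $1-\delta$.

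A class of problems is \emph{explicit} if each problem has a description from which circuits for $\X$, $\Y$ and $f$ can be written down in polynomial time. A learner for the class receives the description, of length $N$, and the horizon $T$. It is \emph{efficient} if it runs in time polynomial in $N$ and $T$. A learner \emph{with advice} also receives a string of polynomial length that depends only on $N$ and $T$.

\subsection{The case for the rule}

Play against an anticipatory adversary is a finite game of perfect information. So either a deterministic learner guarantees regret at most $R$, or some adversary forces regret above $R$ against every sequence of actions, and hence against every randomized learner. This is the argument of \cite{BBKTW}. It takes exponential time, but it has efficient substitutes in two situations. Both use standard tools, and we record them to show where a counterexample cannot lie.

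\begin{proposition}\label{prop:rule}\
\begin{enumerate}
\item Let $\X$ be a convex set and let each $f(\cdot,y)$ be convex. Suppose a learner has expected regret at most $R$ on every fixed sequence in $\Y^T$. Average $\lceil T^2(T\ln|\Y|+\ln(1/\delta))\rceil$ independent copies of it. With probability at least $1-\delta$, the average has regret at most $R+1$ on all sequences simultaneously.
\item If $\mathsf P=\mathsf{NP}$, every explicit class has an efficient deterministic learner with the following property. If any strong learner has regret $R(T,\delta)$ on a problem, for some $\delta<1$, then the deterministic learner has regret at most $R(T,\delta)+\sqrt{(T/2)\ln|\X|}+2$.
\end{enumerate}
\end{proposition}

In (i) all coins may be tossed and published before the first round. For $\delta<2^{-N}$, a single outcome serves all problems of description length $N$ and can be supplied as advice.

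\subsection{A motivating example}

Suppose the adversary commits to a nonzero polynomial of degree at most $n$, and the learner must then name a point that is not a root. A point drawn after the commitment works, even if the adversary watches the draw. A point drawn before it does not. A learner without new coins can try $n+1$ points instead. But if $k$ such steps are nested, and the learner cannot tell which tries succeeded, this repair costs $(n+1)^k$.

Two obstacles separate this example from a lower bound. First, an online problem has no state. The learner may return to earlier steps, and it may invent the adversary's commitments. Second, the learner may hash everything it has seen with its seed, as in the Fiat--Shamir heuristic \cite{FS}. Then any change in a commitment changes all later points, and the adversary must solve a fixed-point problem that involves the whole run.

\section{Fresh and stale randomness}\label{sec:games}

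\begin{definition}
An \emph{$r$-draw learner} reads $\xi_t$ in at most $r$ rounds. It may choose these rounds adaptively, and it may store and reuse everything it has read.
\end{definition}

Deterministic learners are the case $r=0$. A learner that runs on a pseudorandom generator seeded once has $r=1$. We do not restrict the length of a draw, other than through the running time.

All our problems come from one template. Fix a depth $k\ge1$, a set $\M$ of \emph{messages} and a set $\C$ of \emph{challenges}, with $|\C|$ a power of two. A \emph{position} is a sequence $v=(m_1,c_1,\dots,m_j,c_j)$ of alternating messages and challenges with $0\le j\le k$. It is \emph{complete} if $j=k$. A \emph{cell} is a pair $(v,m)$ of an incomplete position and a message. The cells \emph{of} a position are its prefixes that end in a message.

\begin{definition}
A \emph{challenge game} declares some cells \emph{legal} and some complete positions \emph{accepted}. A position is legal if all its cells are. The learner plays positions, the adversary plays messages, and
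\[
f(v,m)=\begin{cases}
0 & \text{if $v$ is legal and incomplete, and $(v,m)$ is not legal,}\\
0 & \text{if $v$ is legal and complete, and not accepted,}\\
1 & \text{otherwise.}
\end{cases}
\]
The game is \emph{sound} if, for every rule that chooses each $m_j$ from $c_1,\dots,c_{j-1}$, independent uniform challenges lead to a legal accepted position with probability at most $1/2$.
\end{definition}

To charge a legal incomplete position, the adversary must therefore show how to extend it. Algorithm~\ref{alg} takes the extension and then draws a challenge.

\begin{algorithm}[h]
\caption{Learning with fresh challenges}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a challenge game $f$
\STATE $x_1\leftarrow\emptyset$
\FOR{$t=1,2,\dots$}
\STATE play $x_t$ and observe $y_t$
\IF{$f(x_t,y_t)=0$}
\STATE $x_{t+1}\leftarrow x_t$
\ELSIF{$x_t$ is complete}
\STATE $x_{t+1}\leftarrow\emptyset$ \quad(restart)
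\ELSE
\STATE $x_{t+1}\leftarrow(x_t,y_t,c)$, with $c\in\C$ uniform and read from $\xi_{t+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:strong}
In a sound challenge game some action has loss $0$ against every message, so regret equals total loss. Algorithm~\ref{alg} is a strong learner with regret $(k+1)\lceil\log_2(1/\delta)\rceil$ at every horizon.
\end{proposition}

From now on $n\ge8$ is a size parameter, $L$ is the power of two with $2n^2\le L<4n^2$, and $\C=\{0,\dots,L-1\}$.

\section{Warmup: Losses given by an Evaluation Oracle}\label{sec:oracle}

In this section the learner knows $\X$ and $\Y$, may evaluate $f$ at pairs of its choice, and is otherwise unrestricted. It is no surprise that sampling helps in such a model. We show that the \emph{timing} of the samples matters.

\begin{theorem}\label{thm:lower}
For $1\le k\le n$ there is a distribution over sound challenge games of depth $k$, with $\log|\M|=O(n^2)$, that has the following property. Let $r\ge0$ and
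\[
T<n^{k/(r+1)-1}.
\]
For every $r$-draw learner that makes at most $2^{n^2/2}$ evaluations, some anticipatory adversary forces regret $T$ in $T$ rounds with probability at least $1-2^{-n}$ over the game and all coins.
\end{theorem}

Each legal cell hides $n$ challenges that lead to acceptance. The adversary would like these to be the $n$ challenges below which the learner will do most of its exploring before the next draw. This is the fixed-point problem from Section~\ref{sec:prelim}. We choose the hidden challenges after the fact, and show by a second moment computation that this hardly changes the distribution of the game.

The matching upper bound applies to any learner with bounded loss. It adapts the round reduction of Babai and Moran \cite{BM} for Arthur--Merlin games, whose limits relative to oracles were studied in \cite{AGH}.

\begin{theorem}\label{thm:upper}
Let $k,\ell,r\ge1$, and let $f$ be $\{0,1\}$-valued with $|\Y|\le2^\ell$. Suppose that against every anticipatory adversary a learner $\mathcal L$ has total loss at most $k$ with probability at least $3/4$. Then there is an $r$-draw learner whose total loss, against every anticipatory adversary and at every horizon, is at most
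\[
(k+1)\,b^{\lceil (k+1)/r\rceil},\qquad b=O(k^4\ell),
\]
with probability at least $1/2$. In each round it runs at most one step of $\mathcal L$ and makes one further evaluation.
\end{theorem}

Apply this to Algorithm~\ref{alg} with $\delta=1/4$. For $1\le r\le k/4$, the regret of $r$-draw learners on the games of Theorem~\ref{thm:lower} is then determined to be $n^{\Theta(k/r)}$. In particular, regret polynomial in $n$ requires $\Omega(k)$ draws, which is the order that Algorithm~\ref{alg} uses.

\begin{remark}[Biased play]
A reply with loss $1$ is an exact best response, so the adversaries in all our lower bounds act as optimization oracles with unfavorable tie-breaking. Regard the learner's actions as scenarios $u$, and consider finding a distribution $\mu$ on $\Y$ with $1-\E_{y\sim\mu}f(u,y)\le0$ for all $u$. Every $\mu$ violates one of these constraints by $1$. Biased play with Algorithm~\ref{alg} finds an infeasible nominal problem after $O(k\log(1/\delta))$ oracle calls. With few draws, all $T$ nominal problems can be feasible. This is the failure that \cite[Section 2.2]{PX} exhibits for Follow the Perturbed Leader. Here it affects every deterministic learner, and a randomized learner avoids it.
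\end{remark}

\section{Explicit Losses: Strong Learners in Polynomial Time}\label{sec:explicit}

We now give the learner a full description of the loss. An anticipatory adversary \emph{defeats} a learner at horizon $T$ if it forces regret $T$ with probability greater than $2/3$.

\begin{assumption}\label{ass:ph}
$\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$. That is, unsatisfiability has no nondeterministic circuits of polynomial size.
\end{assumption}

This holds unless the polynomial hierarchy collapses to its third level \cite{Yap}.

\subsection{Signed sum-check games}

We recall the sum-check protocol \cite{LFKN}. Let $p$ be the least prime above $2^n$. A Boolean formula $\phi$ of length $n$ bits agrees on $\{0,1\}^n$ with a polynomial $g_\phi$ over $\F_p$ of degree at most $n$, which can be evaluated in polynomial time. For $a\in\F_p^{n-k}$ put
\[
S(\phi,a)=\sum_{e\in\{0,1\}^k}g_\phi(a,e).
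\]
A \emph{claim of level $k$} is a triple $z=(\phi,a,s)$, and it is \emph{true} if $S(\phi,a)=s$. Thus $\phi$ is unsatisfiable exactly when the claim $(\phi,\emptyset,0)$ of level $n$ is true.

For $k\ge1$, a transcript $(h_1,c_1,\dots,h_k,c_k)$ consists of univariate polynomials $h_j$ of degree at most $n$ and challenges $c_j\in\C\subseteq\F_p$. It is accepted if
\[
h_1(0)+h_1(1)=s,\qquad h_{j+1}(0)+h_{j+1}(1)=h_j(c_j)\ \ (j<k),\qquad h_k(c_k)=g_\phi(a,c_1,\dots,c_k).
\]
If $z$ is false, every prover is accepted with probability at most $kn/L\le1/2$. If $z$ is true, the \emph{honest} polynomials $h_j(X)=S(\phi,(a,c_1,\dots,c_{j-1},X))$ are always accepted. They can be interpolated from values of $S$ at levels below $k$.

We use signatures to keep the learner from inventing messages, much as Angluin and Kharitonov \cite{AK} used them to disable membership queries. Fix a polynomial-time rule for verifying signatures under a key $K$. In the challenge game $G(z,K)$, a message is a pair $(h,\sigma)$ of a polynomial and a signature. Write $\bar v$ for a position $v$ with its signatures deleted.
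\begin{enumerate}
\item The cell $(v,(h,\sigma))$ is legal if $\sigma$ is a valid signature of $(\bar v,h)$, encoded injectively as a string of $\kappa=n^{O(1)}$ bits.
\item A complete position $v$ is accepted if the transcript $\bar v$ is.
\end{enumerate}
If $z$ is false, then $G(z,K)$ is sound for \emph{every} key $K$. The description of the game is $(p,z,K)$, padded to a length that depends only on $n$.

Our classes contain only false claims, but we will also run the learner on true ones. Say that a run \emph{lasts} if every round has loss $1$ until either the horizon is reached or the learner breaks the rules, by leaving $\X$ or exceeding its time or draws. A learner for the class never breaks the rules on a false claim.

\begin{proposition}\label{prop:cert}
Consider explicit $\{0,1\}$-valued problems described by $(p,z,K)$, with keys of length $n^{O(1)}$, which have an action of loss identically $0$ whenever $z$ is false. Fix a constant $r$, a horizon $T=n^{O(1)}$, and an efficient $r$-draw learner with advice for the problems with false $z$. There is a polynomial $P$ such that the following holds for all $n$ and $k\in[n]$. Suppose that
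\begin{enumerate}
\item the learner is not defeated for any false claim of level $k$ and any key, and
\item for every true claim of level $k$, some key and some anticipatory adversary make the run last with probability at least $9/10$.
\end{enumerate}
Then the true claims of level $k$ are recognized by a nondeterministic circuit of size $P(n)$.
\end{proposition}

\subsection{All polynomial horizons}

\begin{assumption}\label{ass:sig}
There are a polynomial-time signature scheme with deterministic verification and a constant $\alpha>0$ with the following property. For all large security parameters $\lambda$, no circuit of size $2^{\lambda^\alpha}$, given the public key and a signing oracle, signs a new message with probability greater than $1/10$.
\end{assumption}

Such schemes are obtained from subexponentially secure one-way functions \cite{Rompel}.

\begin{theorem}\label{thm:sig}
Under Assumptions~\ref{ass:ph} and~\ref{ass:sig} there is an explicit class of $\{0,1\}$-valued problems with the following properties.
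\begin{enumerate}
\item An efficient strong learner has regret $N\lceil\log_2(1/\delta)\rceil$ at every horizon.
\item For every constant $r$ and every polynomial $T(\cdot)$, every efficient $r$-draw learner with advice is defeated at horizon $T(N)$ on infinitely many problems.
\end{enumerate}
\end{theorem}

So no efficient learner with $O(1)$ draws has any regret bound of the form $N^{O(1)}T^{1-\Omega(1)}$. Since advice is allowed, a proof of $\mathsf P=\mathsf{BPP}$ would not change this.

\subsection{Bilinear losses over IP-representable sets}

An application in \cite{PX} concerns losses $y^\top Ax$ where both players choose solutions of integer programs. The rule fails for losses of this form, and here we need no cryptographic assumption.

\begin{theorem}\label{thm:bilinear}
Let Assumption~\ref{ass:ph} hold and let $0<\varepsilon<1$. There is an explicit class of problems $f(x,y)=y^\top Ax\in\{0,1\}$ with the following properties. If $A$ has rank $d$, then $\X$ and $\Y$ are the 0/1 solutions of linear systems of size $d^{O(1)}$, and $\log_2|\X|\le d^\varepsilon$. Moreover:
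\begin{enumerate}
\item An efficient strong learner has regret $d^\varepsilon\lceil\log_2(1/\delta)\rceil$ at every horizon.
\item For every constant $r$, every efficient $r$-draw learner with advice is defeated at a horizon $T\ge d^{1-\varepsilon}$ on infinitely many problems.
\end{enumerate}
\end{theorem}

We sign with satisfying assignments, in the manner of Lamport \cite{Lamport}. The difficulty is that the honest adversary solves counting problems, and its answers might help the learner to forge. We therefore look at the lowest level at which true claims have no short certificates. At that level the learner must forge, while all the help it receives does have short certificates. This use of downward self-reducibility is inspired by \cite{IW}.

\begin{remark}[Scope]
The problems are constructed for the separation, and they are not convex, as Proposition~\ref{prop:rule}(i) requires. The classes are defined by the promise that $z$ is false, and the hard instances may depend on the learner. In Theorem~\ref{thm:bilinear} the learner observes the whole point $y_t$ and has no integer programming oracle. We do not know whether $\mathsf P\ne\mathsf{NP}$ alone refutes the rule, or whether Assumption~\ref{ass:sig} can be dropped from Theorem~\ref{thm:sig}.
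\end{remark}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs from Sections~\ref{sec:prelim} and~\ref{sec:games}}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
(i) Let $m$ be the number of copies and fix a sequence in $\Y^T$. The regrets of the copies are independent and lie in an interval of length $T$. By Hoeffding's inequality their mean exceeds $R+1$ with probability at most $e^{-2m/T^2}\le\delta|\Y|^{-T}$. By convexity the regret of the average is at most this mean. A union bound over the sequences finishes the proof.

(ii) For a distribution $\mu$ on $\X$ write $f(\mu,y)=\E_{x\sim\mu}f(x,y)$, and let
\[
\gamma=\max_\mu\min_{x\in\X}\max_{y\in\Y}\,[f(x,y)-f(\mu,y)].
\]
An anticipatory adversary can fix a maximizing $\mu$ and always reply so that $f(x_t,y_t)-f(\mu,y_t)\ge\gamma$. The regret is then surely at least $\gamma T$, so $\gamma T\le R(T,\delta)$.

Let $\mu_t$ be the exponential weights distribution, which has regret at most $\sqrt{(T/2)\ln|\X|}$ on every sequence \cite[Theorem 2.2]{CBL}. The number $f(\mu_t,y)$ is a ratio of two sums of nonnegative terms, each of which can be approximated in polynomial time. Such sums can be approximated within a factor $1+1/\mathrm{poly}$ in the polynomial hierarchy \cite{Stockmeyer}. So if $\mathsf P=\mathsf{NP}$, there is a polynomial-time function $\tilde f_t$ with $|\tilde f_t(y)-f(\mu_t,y)|\le1/T$ for all $y$. For the same reason we can find in polynomial time an $x_t$ that minimizes $\max_y[f(x,y)-\tilde f_t(y)]$. It satisfies $f(x_t,y_t)\le f(\mu_t,y_t)+\gamma+2/T$. Summing over $t$ gives the bound.
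\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Suppose no action has loss identically $0$. Then every legal incomplete position extends to a legal cell, and every legal complete position is accepted. Always choosing a legal cell leads to a legal accepted position with probability $1$, contrary to soundness.

Algorithm~\ref{alg} plays only legal positions. Divide its run into attempts at the restarts. Each attempt has total loss at most $k+1$, and it ends in a restart only at a legal accepted position. The challenge that follows a message $y_t$ is read from $\xi_{t+1}$, so it is uniform and independent of $y_t$ and of everything earlier. By soundness, each attempt ends in a restart with conditional probability at most $1/2$. Hence there are more than $j$ attempts with probability at most $2^{-j}$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
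\emph{The game.} Put
\[
\rho=2^{-n^2},\qquad B=\binom Ln\Big/\rho,\qquad |\M|=2B/\rho,
\]
so that $\log|\M|=O(n^2)$. Choose a table $W$ with an independent entry for each cell $e$. With probability $1-\rho$ let $W(e)=\bot$, and otherwise let $W(e)$ be a uniform $n$-element subset of $\C$. Each particular subset thus has probability $1/B$. A cell is legal if $W(e)\ne\bot$. A complete position is accepted if one of its legal cells $e$ is followed by a challenge in $W(e)$. Every such game is sound, because $kn/L\le1/2$.

We may assume $T\ge1$, so $r+1\le n$. Since $T\le n^n\le2^{n^2/2}$, the number of rounds plus evaluations is at most $Q=2\cdot2^{n^2/2}$. The draws cut the learner's computation into at most $r+1$ \emph{epochs}. Within an epoch the learner is deterministic.

\emph{A simulation without the table.} Every cell is \emph{untouched}, \emph{blank} or \emph{issued}, and initially all are untouched. To \emph{inspect} a list of cells is to find the first one that is not issued, if there is one, and mark it blank. We respond to the learner as follows.
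\begin{enumerate}
\item When it evaluates $f(v,m)$, inspect the cells of $v$, followed by $(v,m)$ if $v$ is incomplete. Answer $0$ if the cell found is $(v,m)$, and answer $1$ otherwise.
\item When it plays $v$, inspect the cells of $v$. Suppose all are issued and $v$ is incomplete. If no cell $(v,m)$ is issued yet, issue one, chosen uniformly among the untouched ones. Reply with the $m$ for which $(v,m)$ is issued. In all other cases reply with a fixed message.
\item When an epoch ends, give each cell $e$ issued in it a \emph{label}. This is the set of the $n$ challenges $c$ for which $(e,c)$ is a prefix of the most cells issued in this epoch, with ties broken in a fixed order.
\end{enumerate}
At most $T$ cells are issued and at most $Q$ are touched. A touched cell never changes its status.

We claim that in every complete position whose cells are all issued, some cell is followed by a challenge in its label. A cell is issued only after the cells that precede it. So the position has $j\ge k/(r+1)$ consecutive cells $e_1,\dots,e_j$ issued in one epoch. Let $w(e)$ count the cells issued in that epoch that have $e$ as a prefix, including $e$. If the challenge after $e_i$ is not in its label, then each of the $n$ challenges in the label leads to at least $w(e_{i+1})$ such cells, so $w(e_i)\ge n\,w(e_{i+1})$. If this held for all $i<j$, we would get $T\ge w(e_1)\ge n^{j-1}$, contrary to the bound on $T$. This proves the claim.

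The \emph{record} of an epoch lists the interaction, the newly touched cells and the labels. A table \emph{agrees} with a record if it equals $\bot$ on the blank cells and equals the label on the issued cells. By the claim, if $W$ agrees with the records of the first $i$ epochs, then in these epochs every answer is the true value of $f$ and every round has loss $1$.

\emph{The adversary.} Consider the start of an epoch, just after its draw if it has one. Let $\pi$ be the law of the table conditioned on agreement with the earlier records. Under $\pi$ the untouched entries are independent and have their original law. Let $\nu$ be the law of the next record in the simulation, given the earlier records and the draws so far. Let $\pi(\tau)>0$ be the probability that the table agrees with a record $\tau$, and put
\[
Z(W)=\sum_\tau\nu(\tau)\,\frac{\mathbf 1[W\text{ agrees with }\tau]}{\pi(\tau)}.
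\]
The adversary knows $W$. If $Z(W)=0$, it gives up. Otherwise it samples $\tau$ with probability proportional to the corresponding summand, and it plays the replies listed in $\tau$. Since $W$ agrees with $\tau$ and the learner is deterministic until the next draw, the real interaction follows $\tau$. The adversary uses only draws that have already been made, so it is anticipatory. Unless it gives up, the regret is $T$.

\emph{The second moment.} Clearly $\E_\pi Z=1$. For independent $\tau,\tau'\sim\nu$,
\[
\E_\pi Z^2=\E_{\tau,\tau'}\frac{\pi(W\text{ agrees with both }\tau\text{ and }\tau')}{\pi(\tau)\,\pi(\tau')}\le(1-\rho)^{-Q}\;\E_{\tau,\tau'}B^{J},
\]
where $J$ is the number of cells newly issued in both records. Indeed, the ratio is $0$ if the records conflict. Otherwise each common new blank cell contributes a factor $(1-\rho)^{-1}$, and each common new issued cell contributes a factor $B$.

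Fix $\tau'$ and generate $\tau$ step by step. Whenever $\tau$ issues a cell at a position $v$, it chooses uniformly among at least $|\M|-Q\ge|\M|/2$ cells. At most one of these is issued in $\tau'$. Hence
\[
\E_\tau B^J\le(1+2B/|\M|)^T=(1+\rho)^T.
\]
It follows that $\E_\pi Z^2\le e^{3\rho Q}\le1+6\rho Q$, and therefore
\begin{equation}\label{eq:tv}
\tfrac12\E_\pi|Z-1|\le\tfrac12\sqrt{6\rho Q}\le2\cdot2^{-n^2/4}=:\eta.
\end{equation}

\emph{Combining the epochs.} Let $\mathsf R_i$ be the real joint law of the table and the first $i$ epochs, including their draws. Let $\mathsf I_i$ be the law obtained by first simulating $i$ epochs and then sampling the table conditioned on agreement. Then $\mathsf R_0=\mathsf I_0$.

Start from $\mathsf I_i$, run one real epoch, and compare the result with $\mathsf I_{i+1}$. Given the earlier records and the draws, the table has law $\pi$ in the first case and law $Z\pi$ in the second. Given also a table with $Z(W)>0$, the new record has the same law in both cases, by Bayes' rule. By \eqref{eq:tv} the two laws are within total variation distance $\eta$. Running a real epoch cannot increase total variation distance, so by induction $\mathsf R_i$ and $\mathsf I_i$ are within distance $i\eta$. The simulation never gives up. So the adversary gives up with probability at most $(r+1)\eta\le2n\,2^{-n^2/4}\le2^{-n}$.
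\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $H=k+1$, $h=\lceil H/r\rceil$ and $\eta=1/(8H)$. We may assume that play continues forever. A \emph{state} of length $j$ is a history $s=(\xi_1,y_1,\dots,\xi_j,y_j)$ of $\mathcal L$ in which every round has loss $1$. Let $x(s,\xi)$ be the next action of $\mathcal L$ on coins $\xi$. Set $V(s)=1$ for states of length $H$. For shorter states define
\[
U(s,\xi)=\max\{V(s,\xi,y): f(x(s,\xi),y)=1\},\qquad V(s)=\E_\xi\,U(s,\xi),
\]
where an empty maximum is $0$. An anticipatory adversary that always picks a maximizer inflicts loss $H$ with probability $V(\emptyset)$. Hence $V(\emptyset)\le1/4$.

Split the $H$ steps into at most $r$ blocks of heights $h_i\le h$. The new learner makes one draw at the start of block $i$. It uses the draw to select a uniformly random \emph{leaf} $s_i$ of the previous block, with $s_1=\emptyset$. Independently, it samples lists $\Xi_1,\dots,\Xi_{h_i}$, each holding $b$ independent values of the coins for the corresponding step of $\mathcal L$.

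It then grows a $b$-ary tree of height $h_i$ from $s_i$. For each node $s$ at depth $j-1$ and each entry $\xi$ of $\Xi_j$, it plays $x(s,\xi)$ until a reply $y$ gives loss $1$, and it adds the child $(s,\xi,y)$. The leaves are the nodes at depth $h_i$. Each loss creates a node. So the total loss is at most $Hb^h$ unless all blocks are finished.

Call the draw of block $i$ \emph{good} if
\[
\frac1b\sum_{\xi\in\Xi_j}U(s,\xi)\le V(s)+\eta
\]
for every $j\le h_i$ and every state $s$ that extends $s_i$ by $j-1$ steps with coins from $\Xi_1,\dots,\Xi_{j-1}$ and arbitrary replies. There are at most $(b2^\ell)^H$ such states, and they do not depend on $\Xi_j$. By Hoeffding's inequality, some draw fails to be good with probability at most
\[
H(b2^\ell)^He^{-b/(32H^2)}.
\]
This is at most $1/8$ for a suitable power of two $b=O(H^4\ell)$.

Let $Y_i$ be the mean of $V$ over the leaves of block $i$ if the first $i$ blocks are finished with good draws, and let $Y_i=0$ otherwise. Put $Y_0=V(\emptyset)$. After a good draw, the mean of $V$ grows by at most $\eta$ from each depth to the next. The leaf $s_i$ is chosen uniformly after block $i-1$ is finished, so $\E Y_i\le\E Y_{i-1}+h_i\eta$. For the last block this gives $\E Y_i\le1/4+H\eta=3/8$, and there $V=1$ on all leaves. So all blocks are finished with probability at most $3/8+1/8=1/2$.
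\end{proof}

\subsection{Proofs from Section~\ref{sec:explicit}}

We use the following form of the collapse theorem for Arthur--Merlin games \cite{BM}. Suppose a set of strings of a given length has a public-coin protocol whose verifier is a circuit of size $s$ and sends at most $r$ messages. Suppose members are accepted with probability at least $9/10$ for some prover, and non-members with probability at most $2/3$ for every prover. Then the set has a nondeterministic circuit of size $s^{C}$, where $C$ depends only on $r$. (One collapses the protocol to two messages, amplifies, and fixes the coins.)

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
On input $z$, Merlin sends a key $K$. Arthur simulates the learner on $(p,z,K)$, with $p$ and the advice built into his circuit. At the start, and again after each draw, Merlin sends a list of $T$ elements of $\Y$. Arthur feeds these to the learner as replies until it asks for its next draw. He then tosses the coins for that draw in public. He accepts if the lists are well formed and the run lasts. He has size $n^{O(1)}$, uniformly in $k$, and sends at most $r$ messages.

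Let $z$ be false. Once the key is fixed, a strategy of Merlin is an anticipatory adversary, and a run that lasts has regret $T$. By (i), Arthur accepts with probability at most $2/3$.

Let $z$ be true. Merlin sends the key from (ii) and imitates the adversary from (ii), sampling its coins and any unread $\xi_t$ himself. The learner is deterministic between draws, so he can compute all replies up to the next draw in advance. Arthur accepts with probability at least $9/10$. The collapse theorem gives the circuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sig}]
Use the scheme of Assumption~\ref{ass:sig} with $\lambda=n^{\lceil2/\alpha\rceil}$. The class consists of the games $G(z,K)$ in which $z$ is a false claim of level $n$ and $K$ is any string of the length of a public key. Part (i) follows from Proposition~\ref{prop:strong}, since $n+1\le N$.

Suppose (ii) fails for some learner and some polynomial. Then condition (i) of Proposition~\ref{prop:cert} holds with $k=n$ for all large $n$. We verify condition (ii).

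Let $z$ be true, and generate a key pair at random. The \emph{honest adversary} answers a legal incomplete position $v$ with the next honest polynomial $h$ and a signature of $(\bar v,h)$. It answers other positions with a fixed message. A round can have loss $0$ only if the learner plays a legal complete position that is not accepted. Such a position contains a dishonest polynomial, and hence a valid signature of a string that the adversary never signed.

Given the public key and a signing oracle, the whole run can be simulated by a circuit of size $2^nn^{O(1)}\le2^{\lambda^\alpha}$, computing $S$ by brute force. So the run lasts with probability at least $9/10$, and the same holds for some fixed key pair.

By Proposition~\ref{prop:cert}, the true claims of level $n$ have nondeterministic circuits of polynomial size. Hence so does unsatisfiability, contrary to Assumption~\ref{ass:ph}.
\end{proof}

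\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
\emph{Signatures.} Let $T=n^\beta$, where the integer $\beta$ is chosen below. A key is an array of formulas of length $n$,
\[
K=(\psi_{j,i,b}),\qquad j\in[T],\quad i\in[\kappa],\quad b\in\{0,1\}.
\]
A signature of $w\in\{0,1\}^\kappa$ consists of a \emph{slot} $j$ and satisfying assignments of $\psi_{j,i,w_i}$ for all $i\in[\kappa]$. A \emph{conflict} consists of two different strings with valid signatures in the same slot.

\emph{The problem.} We modify $G(z,K)$. The learner may play a legal incomplete position, a legal complete position that is not accepted, or a conflict. The adversary may play a legal cell $(v,m)$ with $v$ legal, or an idle action.

The empty position has \emph{tag} $0$. Any other legal incomplete position has as its tag the slot of its last signature together with its last challenge. The adversary's action $(v,m)$ has the tag of $v$. All other actions have no tag. The loss is $1$ if both actions have a tag and the tags are equal, and it is $0$ otherwise. There are $d=TL+1$ tags.

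Encode actions as bit strings. For each player, a circuit of size $d^{O(1)}$ checks that a string is an action and outputs the indicator vector in $\{0,1\}^d$ of its tag, or the zero vector if it has none. Introduce a 0/1 variable for each input and gate, express the gates by the usual linear inequalities, and require the check to succeed. The solution sets $\X$ and $\Y$ correspond bijectively to the actions. The loss is the inner product of the two indicator vectors, so it equals $y^\top Ax$ for a matrix $A$ of rank $d$.

For large $n$ an action has at most $n^{\beta_0}$ bits, where $\beta_0\ge2$ does not depend on $\beta$. Also $n^\beta\le d\le4n^{\beta+2}$. We can therefore fix $\beta$ so that $n^{\beta_0}\le d^\varepsilon$ and $T\ge d^{1-\varepsilon}$ for all large $n$. The class consists of these problems for all large $n$, all false claims of levels $1,\dots,n$, and all keys.

\emph{The strong learner.} Suppose an incomplete position $v$ has loss $1$ against $(v',m)$. There are two cases.
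\begin{enumerate}
\item[(a)] If $\bar v'=\bar v$, then $(v,m)$ is a legal cell, because legality of this cell depends only on $\bar v$ and $m$.
\item[(b)] If $\bar v'\ne\bar v$, then both positions are nonempty and have the same last challenge. So their last signatures sign different strings in the same slot, and they form a conflict.
\end{enumerate}
Run Algorithm~\ref{alg} with the following changes. In case (a), extend $v$ by $m$ and a fresh challenge, and restart at once if the result is complete and accepted. In case (b), play the conflict forever. The proof of Proposition~\ref{prop:strong} bounds the total loss by $(n+1)\lceil\log_2(1/\delta)\rceil$ with probability at least $1-\delta$. This proves part (i).

Each problem in the class also has an action of loss identically $0$. To see this, take such an action $v$ in the sound game $G(z,K)$. It is an action of the modified problem as well. If it has loss $1$ there against some reply, then it is incomplete and case (a) is impossible. So a conflict exists, and conflicts have loss $0$.

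\emph{The critical level.} Suppose part (ii) fails. Then some efficient $r$-draw learner with advice is, for all large $n$, not defeated at horizon $T$ on any problem in the class. Let $P$ be the polynomial from Proposition~\ref{prop:cert}, enlarged so that claims of level $0$ can be decided in size $P(n)$. Fix a large $n$. We show that the unsatisfiable formulas of length $n$ have a nondeterministic circuit of size $n^{O(1)}$, which contradicts Assumption~\ref{ass:ph}.

If the true claims of level $n$ have a nondeterministic circuit of size $P(n)$, we are done. Otherwise let $k\ge1$ be the least level at which they do not. An \emph{$S$-circuit} is a circuit with gates that compute $S$ at levels below $k$. By the choice of $k$, a nondeterministic circuit can guess and certify the value of each such gate. It therefore suffices to decide satisfiability with an $S$-circuit of size $n^{O(1)}$.

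Condition (i) of Proposition~\ref{prop:cert} holds at level $k$ and its conclusion fails. So there is a true claim $z$ of level $k$ for which, with every key and every anticipatory adversary, the run lasts with probability less than $9/10$.

\emph{The learner must forge.} Take any key whose formulas are all satisfiable. The honest adversary answers an incomplete position $v$ in round $t$ with $(v,(h,\sigma))$. Here $h$ is the next honest polynomial for $z$, and $\sigma$ signs $(\bar v,h)$ in slot $t$, using the lexicographically first satisfying assignments. This reply gives loss $1$. Against other actions the adversary is idle.

A \emph{forgery} is a valid signature, contained in an action of the learner, of a string that the adversary has not previously signed in that slot. A conflict contains a forgery, because each slot is used at most once. So does a legal complete position that is not accepted, because it contains a dishonest polynomial. A run without a forgery therefore lasts. Hence the learner forges with probability greater than $1/10$.

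Every forgery contains a satisfying assignment for an index $(j,i,b)$ whose assignment the adversary has not yet used. This is clear if slot $j$ is unused. Otherwise take a coordinate $i$ at which the forged string differs from the one signed in slot $j$.

\emph{Forging solves satisfiability.} Let $\mu$ be any distribution on satisfiable formulas of length $n$, and draw the $2\kappa T$ entries of the key independently from $\mu$. Put $\eta=1/(20\kappa T)$. There is a fixed index $e$ such that, with probability at least $\eta$, the learner produces a satisfying assignment for index $e$ before the adversary uses one.

By averaging, we can fix the learner's coins and all other entries of the key so that this event still has probability at least $\eta$ over $\psi_e\sim\mu$. Build these values into a circuit, together with the satisfying assignments of the other entries, the claim $z$ and the advice. On input $\psi_e$, the circuit simulates the run and stops if the adversary needs an assignment for index $e$. It obtains the honest polynomials by interpolation from $S$-gates. This is an $S$-circuit of size $n^{O(1)}$, with a bound independent of $\mu$, that finds a satisfying assignment of $\psi\sim\mu$ with probability at least $\eta$.

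Apply this repeatedly, each time with $\mu$ uniform on the satisfiable formulas not yet solved. Since $2^n(1-\eta)^{n/\eta}<1$, none remain after $\lceil n/\eta\rceil$ steps. A formula is then satisfiable exactly when one of these polynomially many $S$-circuits outputs a satisfying assignment of it. This gives the required $S$-circuit and completes the proof.
\end{proof}

\end{document}
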